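# Multilevel Explanations Can Have Exponentially Many Levels, and Their Tree Is NP-Hard to Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Model agnostic multilevel explanations (MAME) are obtained by fusing local explanations with a convex penalty of increasing strength and recording the merges in a tree. Every level solves a convex program, and the levels were argued to be nested. In this paper, we ask how many levels there really are and whether the tree can be computed. We consider the default prior graph of MAME, a chain with unit weights. With one feature, the levels are nested. With two features, we show that $n$ examples can have $2^{(n-2)/8}$ different levels, and that finding even the two children of the root of the exact tree is NP-hard. Both results hold when every local loss is a squared Euclidean distance. They therefore apply to the ordinary unweighted group fused lasso in the plane, and to dendrograms built by convex clustering.

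## 1 Introduction

A reader who is handed a hierarchy expects it to be consistent. Two books on the same shelf are also in the same room, and two loan applicants who share a detailed explanation should also share a coarse one. This consistency keeps a hierarchy small, since $n$ objects admit at most $n$ nested groupings. It also lets us build the hierarchy one merge at a time.

Natesan Ramamurthy et al. [1] proposed MAME as a way to obtain such a hierarchy for a black-box model. It attaches a linear explanation to each example, as in LIME [2], and penalizes the distances between explanations that are linked in a prior graph. As the penalty grows, their algorithm joins two groups whenever a linked pair of explanations coincides. A lemma in [1] asserts that linked explanations never move apart, so that this bookkeeping loses nothing.

We ask two questions about this construction. *How many different groupings can the solution path visit? Can the tree of first merges be found without visiting them all?*

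The answers change sharply between one feature and two. With one feature the path is a tree. With two, the worst-case number of groupings is $2^{\Theta(n)}$, and a single pair can merge and separate exponentially often. In particular, the lemma of [1] is false. Moreover, the path can search through all candidate solutions of a PARTITION instance and report the outcome in the top split of the tree. Our constructions use no special weights and no ill-conditioned losses. Only the data points are chosen.

## 2 Related Work

The MAME objective is a network lasso [3]. With squared Euclidean losses it is convex clustering, and on a chain it is then the group fused lasso [4]. Hocking et al. [5] gave an example in which a convex clustering path splits a cluster. Chiquet et al. [6] and Chi and Steinerberger [7] gave conditions on the weights under which a tree is obtained. Weylandt et al. [8] compute dendrograms by following the path on a fine grid, and MAME adopts their scheme. We know of no earlier superpolynomial lower bound for these paths, and of no hardness result for their dendrograms.

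The scalar chain is well understood. With unit weights, fused neighbors stay fused [9]. With arbitrary weights, the path has $O(n^2)$ linear pieces [10]. Exponentially long paths are known for the lasso [11] and for support vector machines [12]. Those constructions use a tailored design in growing dimension, while ours has the identity design and lives in the plane.

We borrow three ideas. The dual picture is the vector form of the taut string [13]. Doubling a path by folding it goes back to Klee and Minty [14]. Encoding PARTITION in the timing of two slightly different counters is due to Disser and Skutella [15], who used it for network flows and the simplex method. Our task is to build these devices when all constraints are equal discs that grow at the same speed.

## 3 Method

Let $f$ be a black-box model and $g$ a feature map with values in $\mathbb R^p$. Example $x_i$ has a neighborhood $\mathcal N_i$ with kernel weights $\psi$, and its local loss is
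$$L_i(\theta)=\sum_{z\in\mathcal N_i}\psi(x_i,z)\big(f(z)-g(z)^T\theta\big)^2+\alpha_i\|\theta\|_1 .$$
We assume that the quadratic part is strictly convex. The default prior graph of [1] sorts the examples by $f(x_i)$ and links consecutive ones with unit weight. The objective is then
$$\min_{\theta_1,\dots,\theta_n}\ \sum_{i=1}^nL_i(\theta_i)+\beta\sum_{k=1}^{n-1}\|\theta_{k+1}-\theta_k\|_2 .\tag{1}$$

Edge $k$ is *fused* at $\beta$ if the solution has $\theta_k=\theta_{k+1}$, and *cut* otherwise. The cut edges partition the chain, and we call this partition a *level*. There are at most $2^{n-1}$ different levels.

The *exact tree* joins the groups across edge $k$ at the smallest $\beta$ at which that edge is fused. This is the rule of Algorithm 1 in [1], applied to exact solutions at all $\beta$ with a zero grouping threshold.

Our lower bounds concern the special case
$$\min_{\theta_1,\dots,\theta_n}\ \frac12\sum_{i=1}^n\|\theta_i-a_i\|_2^2+\beta\sum_{k=1}^{n-1}\|\theta_{k+1}-\theta_k\|_2,\qquad a_i\in\mathbb R^2. \tag{2}$$
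Up to a rescaling of $\beta$, this is the Two Step baseline of [1].

It is also an instance of (1), for any $\alpha_i\ge0$. To see this, translate the $a_i$ into the open positive quadrant. The solution lies in their convex hull, where the $\ell_1$ norm is linear. Take $g$ to be the identity and $\psi$ a positive radial kernel. Let the $\mathcal N_i$ be disjoint rotated copies of a pair of orthogonal vectors of equal length, with $x_i$ the midpoint of the pair. Setting $f(z)=z^T\tilde a_i$ on $\mathcal N_i$ gives $L_i=C\|\theta-\tilde a_i\|^2+\alpha_i\|\theta\|_1$ with a common $C>0$. Finally, choose $\tilde a_i=a_i+\frac{\alpha_i}{2C}(1,1)$ and $f(x_i)=i$.

We first record that nothing goes wrong with one feature. This is a mild extension of the result in [9].

**Proposition 3.1.** *If $p=1$, an edge that is fused in (1) at some $\beta$ is fused at every larger $\beta$.*

Our main results concern $p=2$. They extend to every $p\ge2$ by padding with zeros.

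**Theorem 3.2 (Exponentially many levels).** *For every $m\ge1$ there are $n=8m+2$ rational points in the plane for which (2) has at least $2^m$ different levels. Some edge changes between fused and cut at least $(2^m-1)/m$ times.*

**Theorem 3.3 (Hardness of the tree).** *Given rational points $a_1,\dots,a_n$ in the plane, it is NP-hard to decide whether the two children of the root in the exact tree of (2) have different sizes. This holds even under the promise that the root has exactly two children.*

All proofs are in the appendix.

### 3.1 Construction Details

The partial sums of the $\theta_i$ form an elastic string that must pass through a sequence of discs of radius $\beta$. We place the discs so that their boundaries nearly meet at the origin when $\beta=1$. Under magnification they become half-planes that recede at unit speed.

We choose the normals periodically from
$$(\pm1,0),\qquad(\pm\tfrac45,\tfrac35),\qquad(0,1).$$
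The pattern lets the string follow the receding boundaries exactly, so that the growth of $\beta$ is felt only at its two ends.

Every fourth constraint is a *switch*, which may be tight or slack. The others are kept tight and act as *rails*. A displacement passes through a switch with one sign when the switch is tight, and with the opposite sign when it is slack. Eliminating the rails leaves the equations
$$G(y_{j-1})+y_j+G(y_{j+1})=r_j,\qquad G(y)=\max\Big\{\tfrac{18}{661}\,y,\ -\tfrac{14}{397}\,y\Big\}.\tag{3}$$
The sign of $y_j$ is the state of switch $j$, and the $r_j$ can be chosen freely. Since $G$ is two-to-one, each switch can double the number of states. This gives a binary counter.

For Theorem 3.3 we run one counter from each end of the chain. The middle edge fuses early exactly when the two counters nearly coincide at one of their steps.

## 4 Conclusion

Each level of MAME is the solution of a convex program, but the hierarchy does not inherit this tractability. With two features and the default prior graph, the path can be exponentially far from a tree, and the exact tree is NP-hard to compute.

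Both constructions use exponentially small gaps, and they do not rule out efficient approximation. The penalty in (2) is $2\sqrt n$-Lipschitz, so the solution is $2\sqrt n$-Lipschitz in $\beta$. A grid of spacing $\tau/(3\sqrt n)$ therefore detects every fusion as a gap below $\tau$, although it may also join pairs that have not fused. Theorem 3.3 shows that, unless P = NP, no polynomial-time method removes this ambiguity. It remains open whether randomly perturbed data have polynomially many levels in expectation.

## A Proof of Proposition 3.1

Optimality gives numbers $u_0,\dots,u_n$ with $u_0=u_n=0$, $u_i-u_{i-1}\in\partial L_i(\theta_i)$ and $|u_k|\le\beta$. On cut edges, $u_k=\beta\,\mathrm{sign}(\theta_{k+1}-\theta_k)$. Use primes for the solution at $\beta'>\beta$, and put $w=u'-u$ and $e=\theta'-\theta$. We need two facts.

* If $e_i\ne0$, then $w_i-w_{i-1}$ has the sign of $e_i$, by strict convexity.
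* If $w_j>\beta'-\beta$, then $u_j<\beta$ and $u_j'>-\beta'$. Hence $\theta_{j+1}\le\theta_j$ and $\theta'_{j+1}\ge\theta'_j$, so $e_{j+1}\ge e_j$.

Suppose edge $k$ is fused at $\beta$ and cut at $\beta'$, say with $\theta'_{k+1}>\theta'_k$. Then $w_k\ge\beta'-\beta$ and $e_{k+1}>e_k$. If $e_{k+1}>0$, the two facts give $w_k<w_{k+1}<\dots<w_n=0$. Otherwise $e_k<0$, and they give $w_k<w_{k-1}<\dots<w_0=0$. Both conclusions contradict $w_k>0$. ∎

## B Proof of Theorem 3.2

We use four lemmas. Lemma B.1 rewrites (2) as a string through discs, and Lemma B.2 replaces the discs by half-planes. Lemma B.3 realizes the equations (3), and Lemma B.4 solves them.

Put $c_k=\sum_{i\le k}a_i$ and $Z_k=\sum_{i\le k}\theta_i$. For any sequence, a bar denotes the average of the two neighbors, so $\bar Z_k=(Z_{k-1}+Z_{k+1})/2$.

**Lemma B.1 (String).** *Let $\beta>0$. The solution of (2) has $Z_0=0$, $Z_n=c_n$ and $\|\theta_i-a_i\|\le2\beta$. For $0<k<n$, the point $Z_k$ is the projection of $\bar Z_k$ onto the disc with center $c_k$ and radius $\beta$. Edge $k$ is fused if and only if $\bar Z_k$ lies in this disc. If it is cut, $(Z_k-c_k)/\beta$ is the unit vector along $\theta_{k+1}-\theta_k$.*

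*Proof.* Optimality says that $\theta_i-a_i=\beta(s_i-s_{i-1})$, where $s_0=s_n=0$ and $s_k$ is a subgradient of the norm at $\theta_{k+1}-\theta_k$. Summing gives $Z_k=c_k+\beta s_k$. The subgradient condition says that $Z_k$ lies in the disc and that $\theta_{k+1}-\theta_k=2(\bar Z_k-Z_k)$ lies in its normal cone at $Z_k$. ∎

A *half-plane instance* declares each index $0<k<n$ to be *free* or *constrained*. A constrained index has a unit normal $\nu_k$ and an offset $b_k$. The *string* $\zeta(t)$ is the minimizer of $\frac12\sum_k\|\zeta_k-\zeta_{k-1}\|^2$ subject to
$$\zeta_0=\zeta_n=0,\qquad\langle\nu_k,\zeta_k\rangle\le b_k+t\quad\text{for constrained }k .$$
Thus $\zeta_k=\bar\zeta_k$ if $k$ is free, and otherwise $\zeta_k$ is the projection of $\bar\zeta_k$ onto its half-plane. The *margin* of a constrained index is
$$\mu_k(t)=\langle\nu_k,\bar\zeta_k(t)\rangle-b_k-t .$$

A *$\delta$-realization* is the data set $a_i=c_i-c_{i-1}$ defined as follows. We put $c_0=c_n=0$, and $c_k=(\delta b_k-1)\nu_k$ for constrained $k$. For free $k$, the center $c_k$ is any point of norm at most $1/2$. We take it to be $0$ unless stated otherwise.

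**Lemma B.2 (Half-planes).** *There is an absolute constant $C$ with the following property. Let $M\ge1$ bound $|t|$ and all $|b_k|$ and $\|\zeta_k(t)\|$. Let $0<\eta\le1$ and $0<\delta\le\eta/(Cn^2M^2)$. In a $\delta$-realization at $\beta=1+\delta t$, every free edge is fused. A constrained edge is fused if $\mu_k(t)\le-\eta$, and cut if $\mu_k(t)\ge\eta$.*

*Proof.* Divide all lengths by $\delta$. The disc of a free index then contains the ball of radius $2M$ about the origin. For constrained $k$ and $\|w\|\le M$, the signed distance from $w$ to the disc is
$$\delta^{-1}\|\nu_k+\delta(w-b_k\nu_k)\|-\delta^{-1}-t=\langle\nu_k,w\rangle-b_k-t+O(\delta M^2).$$
The unit vector from the center toward $w$ is $\nu_k+O(\delta M)$. So the projections of $w$ onto the disc and onto the half-plane differ by at most some $E=O(\delta M^2)$.

Let $e_k=\|Z_k/\delta-\zeta_k\|$. Projections are nonexpansive, so $e_k\le\bar e_k+E$. The sequence $e_k-Ek(n-k)$ is therefore convex and vanishes at both ends, which gives $e_k\le En^2$. Hence the signed distance from $\bar Z_k/\delta$ to a constrained disc is $\mu_k(t)+O(\delta n^2M^2)$, and $\|\bar Z_k/\delta\|\le2M$. For large $C$, Lemma B.1 gives the claim. ∎

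Fix integers $N\ge2$ and $\ell,\ell_0\ge1$, and put
$$D=\tfrac{25}{41},\qquad\omega=\ell/\ell_0,\qquad\kappa=\frac{2D}{\omega+D}\in(0,2).$$
We complete (3) with boundary conditions:
$$\begin{gathered}X_{j-1}+y_j+X_{j+1}=r_j,\qquad X_j=G(y_j)\qquad(1\le j\le N),\\ X_0=(\kappa-1)X_1+\kappa\omega t,\qquad X_{N+1}=(\kappa-1)X_N+\kappa\omega t.\end{gathered}\tag{4}$$
The function $G$ is $\frac1{28}$-Lipschitz, so (4) is the fixed point equation of a $\frac1{14}$-contraction in the maximum norm. It has a unique solution. Changing the right-hand sides by at most $\Delta$ changes each $y_j$ by at most $\frac{14}{13}\Delta$. We refer to this as *stability*.

**Lemma B.3 (Switches).** *Given rational $r_1,\dots,r_N$ and $t_{\max}>0$, one can construct in polynomial time a rational half-plane instance with $n=4\ell N+2\ell_0$ and the following properties for $|t|\le t_{\max}$.*

1. *The constrained indices are $\ell_0+\ell i$ for $0\le i\le4N$. The one with $i=4j-2$, called switch $j$, has normal $(0,1)$.*
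2. *The margin of switch $j$ has the sign of $y_j$ in (4), and its modulus is at least $|y_j|/(10\ell)$.*
3. *If $\omega=D$, the second coordinate of every $\zeta_k(t)$ is nondecreasing in $t$.*

*Proof.* The string is linear between constrained indices, so we keep only those and label them by $i$. The energy, multiplied by $\ell$, becomes
$$\tfrac12\langle\mathcal L\zeta,\zeta\rangle=\tfrac12\sum_{i=1}^{4N}\|\zeta_i-\zeta_{i-1}\|^2+\tfrac\omega2\big(\|\zeta_0\|^2+\|\zeta_{4N}\|^2\big),$$
where $\mathcal L$ is positive definite. Let $s_0,s_1,\dots$ be the periodic sequence $-1,-\frac12,0,\frac12,1,\frac12,0,-\frac12,-1,\dots$, and put
$$\nu_i=\frac{(2s_i,\ 1-s_i^2)}{1+s_i^2},\qquad v_i=(s_i,1),\qquad\text{so that }\langle\nu_i,v_i\rangle=1 .$$
The indices that are not switches are the rails. We first solve an auxiliary problem. In it, rails satisfy the *equality* $\langle\nu_i,\zeta_i\rangle=t$, and switch $j$ satisfies $\langle\nu_i,\zeta_i\rangle\le\frac8{17}h_j+t$. The thresholds $h_j$ are chosen below.

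*Removing the motion.* Write $\zeta=tv+\xi$. The constraints on $\xi$ do not depend on $t$, and $\xi_{4j}=(0,q_j)$ for some number $q_j$. For $0<i<4N$, the vector $(\mathcal Lv)_i$ is horizontal if $4$ divides $i$, and zero otherwise. At the two ends its second coordinate is $\omega$. Hence $\xi$ minimizes
$$\tfrac12\langle\mathcal L\xi,\xi\rangle+\omega t(q_0+q_N).$$

*One cell.* Put $u=u_j=(q_{j-1}+q_j)/2$ and $d=(q_{j-1}-q_j)/2$. Up to a reflection in the vertical axis, the points $\xi_{4j-4},\dots,\xi_{4j}$ have the form
$$(0,u+d),\quad(U+V)(\tfrac35,\tfrac45),\quad(A_1,A_2),\quad(U-V)(-\tfrac35,\tfrac45),\quad(0,u-d).$$
The four segments between them have energy
$$u^2+d^2+2U^2+2V^2+A_1^2+A_2^2-\tfrac85U(u+A_2)-\tfrac85Vd-\tfrac65VA_1 .$$
Subject to $A_2\le\frac8{17}h_j$, this is minimized at
$$V=\tfrac{20}{41}d,\qquad A_1=\tfrac35V,\qquad U=\tfrac25(u+A_2),\qquad A_2=\tfrac8{17}\min(u,h_j).\tag{5}$$
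The minimum is $Dd^2+\frac9{17}u^2+\frac{64}{425}(u-h_j)_+^2$.

*Joining the cells.* The derivatives of this minimum in $q_{j-1}$ and $q_j$ are $\phi_j+Dq_{j-1}$ and $\phi_j+Dq_j$, where
$$\phi_j=-\tfrac{56}{697}u_j+\tfrac{64}{425}(u_j-h_j)_+ .$$
Stationarity in the $q_j$ therefore reads
$$\phi_j+\phi_{j+1}+2Dq_j=0\qquad(0\le j\le N),\tag{6}$$
with $\phi_0=(\kappa-1)\phi_1+\kappa\omega t$ and $\phi_{N+1}=(\kappa-1)\phi_N+\kappa\omega t$. Adding consecutive equations gives
$$\phi_{j-1}+2\phi_j+\phi_{j+1}+4Du_j=0 .$$

Now put
$$x_j=u_j-h_j,\qquad X_j=\max\{\tfrac{72}{1025}x_j,-\tfrac{56}{697}x_j\},\qquad y_j=2X_j+4Dx_j .$$
Then $\phi_j=X_j-\frac{56}{697}h_j$. Also $y_j=\frac{2644}{1025}x_j$ for $x_j\ge0$ and $y_j=\frac{1588}{697}x_j$ for $x_j\le0$, so $X_j=G(y_j)$. We obtain (4) with
$$r_j=\tfrac{56}{697}(h_{j-1}+2h_j+h_{j+1})-4Dh_j,$$
where $h_0=(\kappa-1)h_1$ and $h_{N+1}=(\kappa-1)h_N$. This linear system is strictly diagonally dominant, so we can solve it for $h$.

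*Margins.* If $x_j\le0$, then (5) shows that the string is straight at switch $j$, and the margin is $\frac8{17}x_j$. If $x_j>0$, the switch is tight, and its margin in the full chain is $(\frac45U-A_2)/\ell=8x_j/(25\ell)$. Since $|y_j|\le2.6|x_j|$, property 2 follows.

If $\omega=D$, then $\kappa=1$. Stability and (6) show that all $q_j$, and hence all $u$ and $d$, are 1-Lipschitz in $t$. By (5), so are the second coordinates of all $\xi_i$, because $\frac45(\frac{10}{17}+\frac{20}{41})<1$. The second coordinate of $tv_i$ is $t$, which gives property 3.

*Keeping the rails tight.* The auxiliary solution satisfies $(\mathcal L\zeta)_i=-\pi_i\nu_i$, where the multipliers $\pi_i$ of the rails may be negative. By the formulas above, all $|\pi_i|$ are at most some $\Lambda=O\big((1+\omega)(\max_j|r_j|+t_{\max})\big)$.

Let $w$ solve $(\mathcal Lw)_i=-\Lambda\nu_i$ at rails and $(\mathcal Lw)_i=0$ at switches. Set $b_i=\langle\nu_i,w_i\rangle$ at rails and $b_i=\frac8{17}h_j+\langle\nu_i,w_i\rangle$ at switch $j$. Then $\zeta+w$ satisfies the optimality conditions of this half-plane instance, with rail multipliers $\pi_i+\Lambda\ge0$. The shift $w$ does not depend on $t$ and is straight at every switch, so properties 2 and 3 are preserved. ∎

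Put $\lambda_+=-\frac{661}{18}$ and $\lambda_-=\frac{397}{14}$. A number $y$ of sign $\sigma$ satisfies $y=-\lambda_\sigma G(y)$, and either sign may be used for $y=0$. Note that $28.3<|\lambda_\pm|<36.8$.

**Lemma B.4 (Counter).** *Let $\sigma\in\{+,-\}^m$, $X_m=1$ and $X_{m+1}\in\{0,1\}$. For $j=m,\dots,1$ define*
$$y_j=-\lambda_{\sigma_j}X_j,\qquad X_{j-1}=100^{m+1-j}-y_j-X_{j+1}.$$
*Then $\frac13\le X_j/100^{m-j}\le\frac53$ for $0\le j\le m$. In particular, $y_j$ has sign $\sigma_j$, $|y_j|\ge9$ and $X_j=G(y_j)$ for $1\le j\le m$.*

*Proof.* By downward induction, $|y_j|+X_{j+1}\le38\cdot\frac53\cdot100^{m-j}\le\frac23\cdot100^{m+1-j}$. ∎

*Proof of Theorem 3.2.* Apply Lemma B.3 with $N=2m$, $\ell=\ell_0=1$, $t_{\max}=3\cdot100^m$ and
$$r_j=r_{N+1-j}=100^{m+1-j}\qquad(1\le j\le m).$$
Then $n=8m+2$, $\omega=1$ and $\kappa=\frac{25}{33}$.

Given $\sigma$, take the sequence of Lemma B.4 with $X_{m+1}=1$ and extend it symmetrically. It solves (4) for the $t$ determined by $X_0=(\kappa-1)X_1+\kappa t$, and this $t$ satisfies $|t|\le t_{\max}$. At this $t$, the margin of switch $j\le m$ has sign $\sigma_j$ and modulus at least $0.9$.

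By Lemma B.2, a single realization with small rational $\delta$ displays all $2^m$ patterns of fused and cut on these $m$ edges. Visiting all the patterns takes at least $2^m-1$ changes, so one edge changes at least $(2^m-1)/m$ times. ∎

## C Proof of Theorem 3.3

PARTITION asks whether positive integers $w_1,\dots,w_J$ admit signs with $\sum_i\pm w_i=0$. It is NP-hard [16]. Lemma C.1 encodes it in the recurrence behind (4). Lemma C.2 builds the two counters. We then control the remaining edges and all smaller values of $\beta$.

For a sign sequence $\sigma$, define
$$P_0=0,\qquad P_1=1,\qquad P_{j+1}=\lambda_{\sigma_j}P_j-P_{j-1}.$$
By induction, $28\le|P_{j+1}/P_j|\le37$ for $j\ge1$.

**Lemma C.1 (Encoding).** *From a PARTITION instance one can compute in polynomial time an integer $m$ and rationals $\rho_1,\dots,\rho_{m+1}$ such that $F(\sigma)=\sum_j\rho_jP_j(\sigma)$ has the following properties on $\{+,-\}^m$.*

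* *For a yes-instance, some $\sigma$ with $\sigma_1=+$ has $|F(\sigma)|\le|P_{m+1}(\sigma)|$.*
* *For a no-instance, every $\sigma$ has $|F(\sigma)|\ge100\,|P_{m+1}(\sigma)|$.*

*Proof.* Let $m+1=(2J+1)K$, where $K\ge2$ is chosen below. Call $\sigma$ *regular* if $\sigma_j=+$ for all $j$ outside $I=\{K,2K,\dots,2JK\}$. Let $U_j$ be the sequence $P_j$ for all signs $+$, and put
$$s=U_{K-1}/U_K,\qquad\chi_\pm=\lambda_\pm-2s,\qquad Q_i=P_{iK}/U_K^{\,i}.$$

*Regular sequences give approximate products.* Let $\sigma$ be regular. Then $Q_1=1$. For $j=iK\in I$ we have $P_{j+K}=U_KP_{j+1}-U_{K-1}P_j$, and hence
$$Q_{i+1}/Q_i=\lambda_{\sigma_j}-P_{j-1}/P_j-s .$$
Both $P_{j-1}/P_j$ and $s$ result from $K-1$ iterations of the map $z\mapsto1/(\lambda_+-z)$. This map is a $\frac12$-contraction of $[-\frac1{28},\frac1{28}]$, so the two numbers differ by at most $2^{-K}$. The ratios $Q_{i+1}/Q_i$ and the numbers $\chi_\pm$ all have moduli in $[28,37]$. Therefore
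$$|Q_i-\hat Q_i|\le2J\,37^{2J}\,2^{-K},\qquad\text{where }\hat Q_i=\prod_{e=1}^{i-1}\chi_{\sigma_{eK}}.\tag{7}$$

*A linear test.* With $B=10\cdot37^{2J}\sum_iw_i$, define
$$\Phi(Q)=\sum_{i=1}^JB^i\big(Q_{2i+1}-\chi_+\chi_-Q_{2i-1}\big)+\sum_{i=1}^Jw_i\,\frac{2Q_{2i}-(\chi_++\chi_-)Q_{2i-1}}{(\chi_+-\chi_-)(\chi_+\chi_-)^{i-1}} .$$
Evaluate it at $\hat Q$. The $i$th bracket of the first sum vanishes if $\sigma_{(2i-1)K}\ne\sigma_{2iK}$. Otherwise its modulus lies between $1$ and $2\cdot37^{2J}$. The second sum has modulus at most $B/10$.

If some bracket is nonzero, the last such term dominates and $|\Phi(\hat Q)|\ge1$. If all brackets vanish, then $\Phi(\hat Q)=\sum_i\sigma_{(2i-1)K}\,w_i$. So a yes-instance has a regular $\sigma$ with $\Phi(\hat Q)=0$, and a no-instance has $|\Phi(\hat Q)|\ge1$ for every regular $\sigma$.

The coefficients of $\Phi$ are $O(B^J)$, uniformly in $K$. By (7), a polynomially large $K$ ensures $|\Phi(Q)-\Phi(\hat Q)|\le37^{-2J}/200$. We also have $P_{m+1}=U_K^{2J+1}Q_{2J+1}$ and $1\le|Q_{2J+1}|\le37^{2J}$. Hence
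$$F_0=200\cdot37^{2J}\,U_K^{2J+1}\,\Phi(Q)$$
has both required properties on regular sequences.

*Excluding the other sequences.* View $F_0$ as a linear form in the $P_j$, and let $S$ be the sum of the moduli of its coefficients. Put $W=400\cdot37^m(1+S)$ and
$$F=F_0+\sum_{j\le m,\ j\notin I}W^j\big(P_{j+1}-\lambda_+P_j+P_{j-1}\big).$$
The $j$th bracket equals $(\lambda_{\sigma_j}-\lambda_+)P_j$. It vanishes if $\sigma_j=+$, and otherwise its modulus lies between $1$ and $66\cdot37^m$. Thus $F=F_0$ for regular $\sigma$. For any other $\sigma$ the last nonzero term dominates, and $|F|\ge W/2\ge100|P_{m+1}|$. ∎

From now on $\ell=25$ and $\ell_0=41$. Then $\omega=D$ and $\kappa=1$, and the boundary conditions of (4) become $X_0=X_{N+1}=x$ with $x=Dt$.

**Lemma C.2 (Two counters).** *From a PARTITION instance one can compute in polynomial time an odd $N$ and rationals $r_1,\dots,r_N$, $x_{\max}>0$ and $\varepsilon\in(0,1)$ with the following properties. Here $y_*$ denotes the middle coordinate of the solution of (4).*

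1. *At $x=0$ we have $y_1\ge8$ and $y_*\ge\varepsilon/40$.*
2. *For a yes-instance, there is $x^*\in[0,x_{\max}]$ such that $y_*\le-\varepsilon/80$ at $x^*$ and $y_1\ge8$ on $[0,x^*]$.*
3. *For a no-instance, $y_*\ge\varepsilon/40$ on $[0,x_{\max}]$, and $y_1\le-1$ at $x_{\max}$.*

*Proof.* Take $m$ and $\rho$ from Lemma C.1. Put $N=2m+5$, $\gamma=\frac{18}{661}$, $x_{\max}=2\cdot100^m$, $R=10\cdot100^m$ and
$$\varepsilon^{-1}=200\cdot37^m\cdot126^m\Big(1+\sum_j|\rho_j|\Big).$$
Primes denote the mirror image, so $r_j'=r_{N+1-j}$. Set
$$r_j=100^{m+1-j}\ \ (j\le m),\qquad r_{m+1}=1+\gamma R,\qquad r'_j=r_j+\varepsilon\rho_j\ \ (j\le m+1),$$
$$r_{m+2}=r'_{m+2}=R,\qquad r_{m+3}=2\gamma R-\gamma\varepsilon .$$

*The middle.* Substitute $y_{m+2}=R+\tilde y$ and $X_{m+2}=\gamma(R+\tilde y)$, and do the same on the right. Then $R$ cancels, and the resulting system is again a $\frac1{14}$-contraction. For $x\in[0,x_{\max}]$ its solution is bounded by $4\cdot100^m<R$. So $y_{m+2}$ and $y'_{m+2}$ are positive, and the substitution agrees with (4).

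Write $X=X_{m+1}\ge0$ and $X'=X'_{m+1}\ge0$. The three middle equations give
$$\tilde y=-X-G(y_*),\qquad\tilde y'=-X'-G(y_*),\qquad y_*-2\gamma G(y_*)=\gamma(X+X'-\varepsilon).$$
Consequently
$$y_*=c\,(X+X'-\varepsilon)\quad\text{for some }c\in[\tfrac1{40},\tfrac1{35}].\tag{8}$$

*The steps of a counter.* Let $T(\sigma)=\sum_{j=1}^{m+1}100^{m+1-j}P_j(\sigma)$. Summation by parts gives, for any numbers $X_j$,
$$\sum_{j=1}^{m+1}P_j\big(X_{j-1}-\lambda_{\sigma_j}X_j+X_{j+1}\big)=X_0-P_{m+2}X_{m+1}+P_{m+1}X_{m+2}.\tag{9}$$
Taking $X_{m+1}=X_{m+2}=0$ shows that $T(\sigma)$ is the value $X_0$ in Lemma B.4. Thus $\frac13\le T(\sigma)\le x_{\max}$.

By contraction, the first $m$ equations have a unique solution once $X_0$ and $X_{m+1}$ are given. So $T$ is injective. Since $126^mT(\sigma)$ is an integer, its values are at least $126^{-m}$ apart.

Now fix $x$, and let $\sigma$ and $\sigma'$ be the actual signs of $y_1,\dots,y_m$ and $y'_1,\dots,y'_m$. Apply (9) to each side of the substituted system, using the actual sign at position $m+1$. This gives
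$$\begin{aligned}x-T(\sigma)&=P_{m+1}(\sigma)\big(AX+\gamma G(y_*)\big),\\ x-T(\sigma')-\varepsilon F(\sigma')&=P_{m+1}(\sigma')\big(A'X'+\gamma G(y_*)\big).\end{aligned}\tag{10}$$
Here $A=P_{m+2}/P_{m+1}+\gamma$, and $A'$ is defined in the same way. Both have moduli in $[27,38]$.

*When $X+X'$ is small.* Suppose $X+X'\le2\varepsilon$. By (8), both right-hand sides of (10) have modulus at most $77\cdot37^m\varepsilon$. The first equation then forces $x>0$. The two together give $|T(\sigma)-T(\sigma')|<126^{-m}$, so $\sigma=\sigma'$. Subtracting them yields $|F(\sigma)|\le76|P_{m+1}(\sigma)|$, which is impossible for a no-instance.

Hence $X+X'>2\varepsilon$ whenever $x=0$ or the instance is a no-instance. In these cases (8) gives $y_*\ge\varepsilon/40$.

*At a step.* Let $x=T(\sigma)$. If $\varepsilon$ were $0$, the solution would be the symmetric extension of Lemma B.4, with $y_{m+1}=\tilde y=y_*=0$. By stability, the true solution differs from it by less than $1$ in each coordinate. So both sides have signs $\sigma$, and $y_1\ge8$ if $\sigma_1=+$.

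If also $|F(\sigma)|\le|P_{m+1}(\sigma)|$, then (10) and (8) give
$$27(X+X')\le\varepsilon+2\gamma G(y_*)\le2\varepsilon+X+X' .$$
Thus $X+X'\le\varepsilon/2$ and $y_*\le-\varepsilon/80$. For a yes-instance we take $x^*=T(\sigma)$, with $\sigma$ from Lemma C.1.

*The first coordinate.* We have $y_1=100^m-x-X_2$, and stability shows that $X_2$ is $\frac1{26}$-Lipschitz in $x$. So $y_1$ is decreasing. It is therefore at least $8$ on $[0,T(\sigma)]$ whenever $\sigma_1=+$. At $x_{\max}$ it is at most $-100^m$. ∎

*Proof of Theorem 3.3.* Apply Lemma B.3 to the output of Lemma C.2, with $t_{\max}=x_{\max}/D$. Switch $1$ is edge $91$, and the middle switch is edge $n/2>91$. Call these two edges *special*, and put $\eta=\varepsilon/20000$. Each bound in Lemma C.2 gives a margin of modulus at least $\eta$. At $t=0$, both special margins are at least $2\eta$.

We now modify some free indices near each originally constrained index $k$.

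* If $k$ is special, constrain $k\pm1$ with normal $(0,-1)$. Choose the offsets so that both new constraints have slack $\mu_k(0)/2$ at $t=0$. By property 3 of Lemma B.3, their slack is at least $\eta$ on $[0,t_{\max}]$.
* Otherwise, constrain $k\pm1$ with normal $\nu_k$ and with offsets so large that the slack is at least $1$ on $[0,t_{\max}]$. Give the free index $k+2$ the center $\nu_k^\perp/2$, where $\nu_k^\perp$ is $\nu_k$ rotated by a right angle.

The new constraints are slack, so the string is unchanged on $[0,t_{\max}]$. It is straight at the new indices, so their margins are at most $-\eta$. Take a $\delta$-realization for which Lemma B.2 applies throughout $[0,t_{\max}]$, enlarging the constant $C$ if necessary.

This construction takes polynomial time. It uses explicit formulas, rational linear systems, and the string $\zeta(0)$. The string solves a strictly convex rational quadratic program, which can be solved exactly in polynomial time [17]. The bound $M$ and the number $\delta$ have polynomially many bits.

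*Special edges are cut for all $\beta\le1$.* For special $k$, the choice of offsets gives $b_{k-1}+2b_k+b_{k+1}=-\mu_k(0)$. Hence
$$\|a_{k+1}-a_k\|=\|c_{k+1}-2c_k+c_{k-1}\|=4+\delta\mu_k(0)>4 .$$
Since $\|\theta_i-a_i\|\le2\beta$, the edge cannot be fused.

*Every other edge is fused at some $\beta\le1$.* Free edges and newly constrained edges are fused at $\beta=1$, by Lemma B.2. For any remaining edge $k$ we have, up to errors $O(\delta M)$,
$$a_k-a_{k-1}=\nu_k,\qquad a_{k+2}-a_{k+1}=\nu_k+\tfrac12\nu_k^\perp,\qquad c_{k\pm1}=c_k .$$
The first two vectors make an angle of more than $26^\circ$. At $\beta=1/100$, the differences $\theta_k-\theta_{k-1}$ and $\theta_{k+2}-\theta_{k+1}$ are within $0.05$ of them. These differences are therefore nonzero and make an angle of at least $20^\circ$. Lemma B.1 gives
$$\|\bar Z_k-c_k\|\le\beta\cos10^\circ+O(\delta M)<\beta,$$
so edge $k$ is fused.

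*The root.* The last merge of the exact tree is thus across one of the two special edges. Lemmas B.2 and C.2 tell us which.

For a yes-instance, edge $n/2$ is fused at $\beta=1+\delta x^*/D$, while edge $91$ is cut up to and including that value. The children of the root have sizes $91$ and $n-91$, which differ.

For a no-instance, edge $91$ is fused at $\beta=1+\delta t_{\max}$, while edge $n/2$ is cut up to and including that value. The children of the root both have size $n/2$. ∎
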